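\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\fks}{\textsc{Fair-$k$-Sup}}
\newcommand{\fksd}{\textsc{Fair-$k$-Sup}-$\varnothing$}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\slack}{\mathrm{sl}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}

\title{Fair Clustering with Intersecting Groups:\\ Tight Approximation Parameterized by the Number of Groups Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

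\begin{document}
\maketitle

\begin{abstract}
In the fair $k$-supplier problem we choose at most $k$ facilities in an $n$-point metric space, with a required number from each of $t$ groups, so as to minimize the largest distance from a client to a chosen facility. Gadekar, Gionis and Thejaswi obtained the optimal approximation factor $3$, in time $O((kn+k^{2.5})\log n\log k)$ for disjoint groups and $2^{tk}n^{O(1)}$ for intersecting groups.

We remove the exponential dependence on $k$. For intersecting groups we give a randomized $3$-approximation in time $O(n(k+t))+2^{\tilde O(t^{3/2})}k^{O(1)}$. In terms of $t$ alone, the best previous bound even for deciding whether the requirements can be met was $2^{O(t^2)}$. The main ingredient is a $2^{\tilde O(m^{3/2})}$-time algorithm for $0/1$ integer programs with $m$ equations and any number of disjoint cardinality constraints. It also shows that the ILP hypothesis of Rohwedder and W\k{e}grzycki fails for randomized algorithms. For disjoint groups we give a deterministic $3$-approximation in time $O(nk)$, which is optimal in general metrics. Both results also allow upper bounds on the number of centers from each group.
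\end{abstract}

\noindent\textbf{Keywords:} Algorithmic Fairness $\cdot$ Fair Clustering $\cdot$ Parameterized Algorithms $\cdot$ Integer Programming

\section{Introduction}

A small summary of a dataset should contain an item close to every data point, and it should give each demographic group an adequate share. Kleindessner et al.~\cite{KAM} combined these goals in the fair $k$-center problem. If only some points, the facilities, may appear in the summary, one obtains the \emph{fair $k$-supplier problem}.

Groups defined by several attributes overlap, so one facility can count toward several requirements. Meeting the requirements is then NP-hard by itself~\cite{TOG}, and research has turned to parameterized algorithms~\cite{TGOO}. Gadekar, Gionis and Thejaswi~\cite{GGT} gave $3$-approximations both for disjoint groups (\fksd) and for intersecting groups (\fks). No smaller factor is possible under standard assumptions, so the remaining question is the running time. Their algorithm for intersecting groups enumerates up to $2^{tk}$ membership patterns of the $k$ centers. For disjoint groups they ask whether linear time is possible.

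For large $k$ there is a known obstacle. Feasibility of the requirements includes \textsc{Set Multi-Cover} on $t$ elements, for which the best bound is $2^{O(t^2)}n^{O(1)}$. Rohwedder and W\k{e}grzycki~\cite{RW} showed that reaching $2^{O(t^{2-\epsilon})}n^{O(1)}$ is equivalent to the same improvement for integer programs with few constraints, small coefficients and bounded variables. Their \emph{ILP hypothesis} states that this is impossible.

\xhdr{Our contributions}
We improve both theorems of~\cite{GGT}; see Table~\ref{tab:results}.
\begin{itemize}
\item For intersecting groups, we give a randomized $3$-approximation whose only superpolynomial factor is $2^{O(t^{3/2}\log^{5/2}t)}$. It runs in polynomial time for every $k$ as long as $t\le(\log n)^{2/3}/(\log\log n)^{5/3}$.
\item To obtain it, we solve $0/1$ integer programs with $m$ equations in randomized time $2^{O(m^{3/2}\log^{5/2}m)}$ times a polynomial, even in the presence of disjoint cardinality constraints.
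\item For disjoint groups, we give a deterministic $3$-approximation in time $O(nk)$, and we show that $\Omega(nk)$ distance evaluations are necessary. This simpler result adapts known algorithms for fair $k$-center~\cite{JNN,NNJ}.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Running times. The first two rows concern $3$-approximation. The new bounds in the last two rows are randomized, and $\tilde O$ hides a factor $\log^{5/2}t$.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
Problem & Known results & Our results\\
\midrule
\fksd & $O((kn+k^{2.5})\log n\log k)$ \cite{GGT} & $O(nk)$ [Theorem~\ref{thm:disjoint}]\\
\fks & $2^{tk}n^{O(1)}$ \cite{GGT} & $O(n(k+t))+2^{\tilde O(t^{3/2})}k^{O(1)}$ [Theorem~\ref{thm:main}]\\
Feasibility only & $2^{O(t^2)}n^{O(1)}$ \cite{RW} & $2^{\tilde O(t^{3/2})}n^{O(1)}$ [Theorem~\ref{thm:main}]\\
\bottomrule
\end{tabular}
\end{table}

\xhdr{Our techniques}
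Farthest-first traversal reduces the problem to finding a feasible set that meets each of several disjoint balls. For disjoint groups this is a flow problem. For intersecting groups it is an integer program with $t+1$ equations and disjoint cardinality constraints.

We first make the solution of this program unique. We then fix variables step by step, allowing a limited number of mistakes, which a final dynamic program corrects. A Fourier argument shows that a unique solution is almost extreme in some direction, once suitable coordinates have been added. This direction predicts the values of the variables that vary most along it. After $\tilde O(t)$ such predictions, little freedom is left.

Guessing each direction directly would cost $\tilde O(t)$ bits, and $\tilde O(t^2)$ in total. Instead we compute a convex body that contains the direction. If the body is close to a subspace of dimension about $\sqrt t$, we guess the direction with $\tilde O(\sqrt t)$ bits. Otherwise we use about $\sqrt t$ independent directions of the body at once, without guessing. This multiplies the number of mistakes by $t^{O(1)}$, but it happens only $\tilde O(\sqrt t)$ times. The guesses and the final correction then both take time $2^{\tilde O(t^{3/2})}$.

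\xhdr{Roadmap}
Section~\ref{sec:problem} gives the definitions and Section~\ref{sec:algorithms} the clustering algorithms. Related work follows in Section~\ref{sec:related} and open problems in Section~\ref{sec:conclusions}. Appendix~\ref{app:proof} proves the integer programming theorem.

\section{Problem definition}\label{sec:problem}

\begin{definition}[The fair $k$-supplier problem]
The input consists of a metric space $(U,d)$, nonempty sets $C,F\subseteq U$ of clients and facilities, nonempty groups $G_1,\dots,G_t$ with union $F$, an integer $k\ge1$, and integers $0\le\alpha_g\le\beta_g\le k$ for $g\in[t]$. A set $S\subseteq F$ is \emph{feasible} if $1\le|S|\le k$ and $\alpha_g\le|S\cap G_g|\le\beta_g$ for all $g$. We seek a feasible set of minimum cost $\max_{c\in C}d(c,S)$, and denote this cost by $\opt$.
\end{definition}

\begin{remark}
Taking $\beta_g=k$ gives the problem of~\cite{GGT}; general upper bounds give its fair range variant. We let $U=C\cup F$ and $n=|U|$, assume $k\le n$, and charge unit time for evaluating a distance. Logarithms in running times are at least $1$.
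\end{remark}

\begin{definition}[Exact selection]
The input consists of a set $E$ of $N$ elements partitioned into \emph{blocks} $E_j$, integer \emph{quotas} $n_j$, vectors $a_f\in\{0,1\}^m$ for $f\in E$, and a target $b\in\ZZ^m$. A \emph{selection} is a set $X\subseteq E$ with $|X\cap E_j|=n_j$ for all $j$. It is a \emph{solution} if $a(X):=\sum_{f\in X}a_f$ equals $b$.
\end{definition}

\section{Approximation algorithms}\label{sec:algorithms}

We begin with disjoint groups, since the same reduction is then used for our main result, Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:disjoint}
\fksd{} has a deterministic $3$-approximation in time $O(nk)$. For $n\ge9k$, any algorithm that achieves a finite approximation factor with probability at least $2/3$ evaluates $\Omega(nk)$ distances in expectation on some input.
\end{theorem}

\xhdr{Algorithm overview and comparison with previous work}
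Let $c_1$ be any client, let $c_{i+1}$ be a client farthest from $\{c_1,\dots,c_i\}$, and let $\rho_i$ be its distance from that set~\cite{Gon}. Put $\rho_0=\infty$. We call the clients $c_i$ \emph{pivots}. The first $\ell$ pivots are pairwise at least $\rho_{\ell-1}$ apart, so the balls
\[
F_i^\ell=\{f\in F: d(c_i,f)<\rho_{\ell-1}/2\},\qquad i\in[\ell],
\]
are disjoint. Call $\ell$ \emph{good} if some feasible set meets all of them. If $\ell$ is good, so is every smaller index, and $1$ is good exactly when the instance is feasible.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Find the largest good $\ell\le k$ by binary search.
\item Among the feasible sets that meet $F_1^\ell,\dots,F_\ell^\ell$, return a set $S$ minimizing $\max_{i\le\ell}d(c_i,S)$.
\end{enumerate}

The algorithm of~\cite{GGT} nests a search over radii inside a search over $\ell$. Following Jones et al.~\cite{JNN}, we run the two searches one after the other and keep the balls disjoint. Both steps use a \emph{hitting test}: given disjoint sets $A_1,\dots,A_\ell\subseteq F$, find a feasible set that meets each of them. In Step~2, $A_i$ consists of the facilities of $F_i^\ell$ within a trial radius of $c_i$.

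\begin{lemma}\label{lem:three}
Algorithm 1 returns a set of cost at most $3\,\opt$, whether or not the groups are disjoint.
\end{lemma}
\begin{proof}
If $\opt<\rho_\ell/2$, an optimal solution meets the $\ell+1$ disjoint balls $F_i^{\ell+1}$. This is impossible for $\ell=k$, and it contradicts the choice of $\ell$ for $\ell<k$. So every client is within $\rho_\ell\le2\,\opt$ of one of the first $\ell$ pivots.

It remains to show $\max_{i\le\ell}d(c_i,S)\le\opt$. If an optimal solution meets all the balls $F_i^\ell$, this follows from the choice of $S$. Otherwise $\opt\ge\rho_{\ell-1}/2>\max_{i\le\ell}d(c_i,S)$.
\end{proof}

\xhdr{Proof of Theorem~\ref{thm:disjoint}}
We may assume $\alpha_g\le|G_g|$ and $\sum_g\alpha_g\le k$, and we discard groups with $\beta_g=0$. Choose one representative in each $A_i$, and let $y_g$ be the number of representatives in $G_g$. They extend to a feasible set if and only if
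\begin{equation}\label{eq:extend}
y_g\le\beta_g\ \text{ for all }g,\qquad\sum_g\max(y_g,\alpha_g)\le k.
\end{equation}
Build a network with a unit arc from the source to each pivot $i$, and a unit arc from $i$ to group $g$ whenever $A_i\cap G_g\ne\emptyset$. Each group has an arc of capacity $\alpha_g$ to the sink and an arc of capacity $\beta_g-\alpha_g$ to a hub. The hub has an arc of capacity $k-\sum_g\alpha_g$ to the sink. By~\eqref{eq:extend}, the hitting test succeeds exactly when there is an integral flow of value $\ell$.

For Step~2, give the arc $(i,g)$ length $d(c_i,F_i^\ell\cap G_g)$. At each pivot, keep the at most $k$ arcs to groups with $\alpha_g>0$ and the $k$ shortest other arcs. Suppose that a representative uses an arc that was not kept. One of the $k$ kept groups with $\alpha_g=0$ has no representative. Moving the representative there preserves~\eqref{eq:extend} and does not increase its distance. So the optimal radius is one of at most $\min(n,2k^2)$ kept lengths, and binary search finds it with $O(\log k)$ tests.

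\xhdr{Time complexity}
In time $O(nk)$ we compute the pivots and, for each facility and each $\ell$, its nearest pivot among the first $\ell$. After that, the balls and the kept arcs for one value of $\ell$ take time $O(n)$, using linear-time selection. Each network has $O(n)$ arcs because the balls are disjoint.

We use Dinic's algorithm with the Hopcroft--Karp analysis. An augmentation saturates all but $O(1)$ arcs of its path, so a phase takes time $O(n)$. No two group nodes are adjacent, so after $\Theta(\sqrt k)$ phases every augmenting path visits $\Omega(\sqrt k)$ pivots. At most one unit of residual flow can pass through each pivot. Hence only $O(\sqrt k)$ augmentations remain. The total time is $O(nk+n\sqrt k\log k)=O(nk)$.

\xhdr{Lower bound}
Take $k$ clients, $p=n-k\ge8k$ facilities, and no binding requirements. Assign distinct random partner facilities to the clients. Partners are at distance $1$, and all other pairs are at a distance $L$ that exceeds the approximation factor. This is a metric, and the algorithm must output all partners.

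Fix a client $c$, the other partners and the random bits. Consider the run in which every query between $c$ and a facility is answered by $L$. The partner of $c$ is among the first $p/6$ facilities queried with $c$, or in the output of this run, with probability at most $(p/6+k)/(p-k+1)\le1/3$. So with probability at least $1/3$ the algorithm makes more than $p/6$ queries between $c$ and facilities. Summing over the clients gives $kp/18$ queries in expectation.\hfill$\square$

\medskip
We now turn to intersecting groups.

\begin{theorem}\label{thm:main}
\fks{} has a randomized $3$-approximation in time
\[
O(n(k+t))+2^{O(t^{3/2}\log^{5/2}t)}\,k^{O(1)}.
\]
It never outputs an infeasible set, and on a feasible instance it succeeds with probability at least $2/3$. There is also a deterministic $3$-approximation in time $O(n(k+t))+(k+1)^{O(t)}$.
\end{theorem}

The proof rests on the following theorem, proved in Appendix~\ref{app:proof}.

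\begin{theorem}\label{thm:selection}
There is a randomized algorithm for exact selection that runs in time $2^{O(m^{3/2}\log^{5/2}m)}N^{O(1)}$ and, if a solution exists, finds one with probability at least $1/2$.
\end{theorem}

\xhdr{Proof of Theorem~\ref{thm:main}}
Add a group $G_0=F$ with $\alpha_0=0$ and $\beta_0=k$. The \emph{type} of a facility $f$ is its membership vector $\chi_f\in\{0,1\}^{t+1}$. We run Algorithm~1.

For a given $\ell$, keep in each ball the $k$ facilities of each type that are nearest to the pivot. Also keep $k$ facilities of each type outside the balls. Where there are fewer than $k$, keep all. Any feasible set that meets the balls can be replaced by kept facilities of the same types, in the same balls, without increasing any $d(c_i,S)$. At most $(k+1)k2^t$ facilities remain.

A hitting test fails if some $A_i$ is empty. Otherwise we write it as exact selection with $m=t+1$, target $(\beta_0,\dots,\beta_t)$, and the following blocks.
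\begin{itemize}
\item For each $i$, a block with the vectors $\chi_f$ for $f\in A_i$ and $|A_i|-1$ zero vectors, with quota $|A_i|$. The facilities selected in this block can form any nonempty subset of $A_i$.
\item For every other kept facility $f$, a block $\{\chi_f,0\}$ with quota $1$.
\item For each $g$, exactly $\beta_g-\alpha_g$ blocks with quota $1$, each consisting of the $g$-th unit vector and $0$.
\end{itemize}
The last blocks add any amount between $0$ and $\beta_g-\alpha_g$ to coordinate $g$. So the facility sets of the solutions are exactly the feasible sets of kept facilities that meet every $A_i$. Theorem~\ref{thm:selection} implements the test, and Lemma~\ref{lem:three} gives the factor $3$.

\xhdr{Time complexity}
Pivots and types take time $O(n(k+t))$. Each of the $O(\log k)$ values of $\ell$ takes time $O(n+k2^t)$ to choose the kept facilities. There are $O(t+\log k)$ tests, each with $N=2^{O(t)}k^{O(1)}$. Repeating each test $O(\log(t+k))$ times makes all answers correct with probability at least $2/3$. For the deterministic bound, solve each test by dynamic programming over the elements, block by block. The state is the number selected in the current block and a partial sum in $\{0,\dots,k\}^{t+1}$.\hfill$\square$

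\xhdr{Hardness of approximation}
A factor $3-\epsilon$ is NP-hard even without requirements~\cite{HS}. So it cannot be achieved in time $f(t)n^{O(1)}$ for any $f$, unless $\mathrm P=\mathrm{NP}$. With all $\alpha_g=1$, feasibility is \textsc{Set Cover}. So the dependence on $t$ cannot be made polynomial unless $\mathrm{RP}=\mathrm{NP}$.

\xhdr{Solving integer programs}
A system $Ax=b$ with $A\in\{0,1\}^{m\times N}$ and binary variables is exact selection with one block $\{a,0\}$ of quota $1$ for each column $a$. By the reductions in~\cite[Theorem~2]{RW}, Theorem~\ref{thm:selection} gives randomized algorithms with parameter dependence $2^{O(m^{2-\epsilon})}$ for bounded integer feasibility with $m$ rows and constant coefficients. The same holds for \textsc{Set Multi-Cover}, \textsc{Set Multi-Packing}, binary \textsc{Closest String} and \textsc{Discrepancy Minimization}, with the parameters used there.

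\section{Related work}\label{sec:related}

For fair $k$-center with disjoint groups, $3$-approximations in time $O(nk)$ are due to Jones et al.~\cite{JNN} for exact requirements and to Nguyen et al.~\cite{NNJ} for ranges. Theorem~\ref{thm:disjoint} carries their approach over to suppliers. Choosing centers from disjoint balls also underlies the matroid center algorithm of Chen et al.~\cite{CLLW}. Thejaswi~\cite{The} showed that a factor below $3$ is NP-hard for fair $k$-center with two groups. For intersecting groups, the enumeration used in~\cite{GGT} comes from work on the $k$-median and $k$-means objectives~\cite{TGOO}. Gadekar and Thejaswi~\cite{GT} obtain polylogarithmic factors for capacitated versions of those objectives in time $(nk^t)^{O(1)}$.

Bounded integer programs with $m$ rows and constant coefficients can be solved with parameter dependence $2^{O(m^2\log m)}$~\cite{EW}, and $2^{O(m^2)}$ for $0/1$ feasibility~\cite{RW}. The first bound extends to bases of linear matroids~\cite{ERW}, and hence to exact selection. Using it in place of Theorem~\ref{thm:selection} would give $2^{O(t^2\log t)}$ in Theorem~\ref{thm:main}.

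The works closest to our proof are those of Jin and Mao~\cite{JM} on subset sum and of Chen, Mao and Zhang~\cite{CMZ1,CMZ2} on integer programming. They add coordinates that capture additive structure, solve interior targets by rounding, and simplify the instance near the boundary. Chen et al.\ repair the rounding with a small reserve of items. We use the same plan. Those results improve the dependence on the size of the coefficients when the number of rows is constant, whereas our concern is the dependence on the number of rows.

We also borrow several tools. Fourier counting is classical for dense subset sum, and covering by dissociated sets is standard in additive combinatorics~\cite{TV}. Guessing residues so that averages remain integral is an idea of Dadush, Eisenbrand and Rothvoss~\cite{DER}. We measure progress by semi-ladders, as Fabia\'nski et al.~\cite{FPST} do for domination problems.

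\section{Conclusions, limitations and open problems}\label{sec:conclusions}

\xhdr{Conclusions}
The optimal factor for fair $k$-supplier can be reached in optimal time for disjoint groups. For intersecting groups it can be reached with an exponent that is independent of $k$ and subquadratic in $t$.

\xhdr{Limitations}
The constants in Theorem~\ref{thm:selection} are very large, so that algorithm is of theoretical interest only. For small $k$, the deterministic algorithm of Theorem~\ref{thm:main} is preferable. We report no experiments.

\xhdr{Open problems}
Can the exponent be reduced to $\tilde O(t)$? Can the isolation step, our only use of randomness, be removed? We also leave open the question from~\cite{GGT} of whether fair $k$-center admits a factor below $3$ in time $f(k,t)n^{O(1)}$.

\appendix
\section{Proof of Theorem~\ref{thm:selection}}\label{app:proof}

This appendix does not use the clustering notation. We rely on three known results.
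\begin{itemize}
\item \emph{Steinitz lemma}~\cite{GS}. Vectors in $[-1,1]^m$ that sum to zero can be ordered so that every partial sum lies in $[-m,m]^m$.
\item \emph{Isolation lemma}~\cite{MVV}. Give $N$ elements independent uniform weights from $[2N]$. Any nonempty family of subsets then has a unique lightest member with probability at least $1/2$.
\item \emph{Mixed-integer programming}~\cite{Len,Kan}. A rational mixed-integer linear program with $r$ integer variables can be solved in time $r^{O(r)}$ times a polynomial in its size.
\end{itemize}

A \emph{swap} of a selection $X$ consists of elements $f\in X$ and $f'\notin X$ of one block. Its \emph{difference} is $a_{f'}-a_f$. Two selections $X,X'$ differ by $|X\setminus X'|$ disjoint swaps, and we call this number their \emph{distance}.

We also use a standard rounding fact. Let $x$ be a vertex of a polytope defined by $0\le x\le1$, integer block sums, and $s$ further equations. If $x$ has $p$ fractional coordinates, they lie in at most $p/2$ blocks, so $p\le p/2+s$. We can therefore round $x$ to a $0/1$ vector with the same block sums at $\ell_1$-distance at most $2s$. Moreover, a vector with zero block sums and $\ell_1$-norm $2s$ is a nonnegative combination, of total weight $s$, of vectors $\mathbf 1_{f'}-\mathbf 1_f$ with $f,f'$ in one block.

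\subsection{Reduction to a unique solution}

\begin{proposition}\label{prop:unique}
Consider exact selection with integer vectors $a_f\in\prod_{i=1}^m[0,\Delta_i]$, where the $\Delta_i$ are positive integers. Let $h$ be an integer, at least a sufficiently large absolute constant, such that
\begin{equation}\label{eq:h}
\prod_{i=1}^m\bigl(h^{11}\Delta_i\bigr)\le2^h.
\end{equation}
There is a deterministic algorithm that halts in time $2^{O(h^{3/2}\log h)}N^{O(1)}$ and finds the solution whenever there is exactly one.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:selection} from Proposition~\ref{prop:unique}]
Assume that a solution exists. Rounding a vertex of the linear relaxation gives a selection $X^0$ with $\|b-a(X^0)\|_\infty\le m$. We bound the distance from $X^0$ to a nearest solution as in~\cite{EW}. Among the swaps that lead to this solution, no nonempty subfamily has total difference zero. Add $m$ vectors from $\{-1,0,1\}^m$ to their differences so that the sum becomes zero, and apply the Steinitz lemma. The added vectors split the order into at most $m+1$ runs, and no partial sum repeats within a run. So the distance is at most $H=(m+1)(2m+1)^m$.

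For each $\delta\in\{-1,0,1\}^m$, mark $H$ blocks in which $X^0$ has a swap of difference $\delta$. In each marked block and for each vector, keep $H$ elements with that vector inside $X^0$ and $H$ outside. Where fewer exist, take all. A swap in an unmarked block can be replaced by one with the same difference in a marked block that the other swaps do not touch. Inside a marked block, the swaps can be moved to kept elements. So a solution survives when we fix all other elements as in $X^0$, and only $N'=2^{O(m\log m)}$ elements remain.

Append random weights from $[2N']$ as an extra coordinate, and try every target value up to $2(N')^2$ for it. With probability at least $1/2$, one of these instances has exactly one solution. Condition~\eqref{eq:h} holds for them with $h=O(m\log m)$.
\end{proof}

The rest of the appendix proves Proposition~\ref{prop:unique}. Let $X^*$ be the unique solution. To \emph{guess} means to branch over all listed options. We use the parameters
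\[
\eta=h^{-3},\qquad\varepsilon=h^{-4},\qquad\kappa=h^{11},\qquad M=(h+1)h^{12},\qquad D=\lceil\sqrt h\,\rceil.
\]
The algorithm also keeps a \emph{budget} $\mu$, which starts at $h^{18}$ and is occasionally multiplied by $h^{18}$. At all times we put
\[
\nu=3h\mu,\qquad\tau=h^5\mu.
\]

\subsection{Partial assignments and added coordinates}

Each element is \emph{fixed in}, \emph{fixed out} or \emph{free}. Initially all are free. A selection is \emph{compatible} if it respects the fixed elements. We always fix elements according to some compatible selection, so one always exists.

Let $Y_j$ be the set of free elements of block $j$, and let $q_j$ be the number of them that a compatible selection takes. Put $\cp_j=\min(q_j,|Y_j|-q_j)$. Whenever $\cp_j=0$, we fix the rest of the block in the only possible way. A \emph{pair} consists of two free elements of one block.

The fixed values may disagree with $X^*$. We measure this by two quantities, both unknown to the algorithm. The first, $\dist$, is the distance from $X^*$ to a nearest compatible selection. The second is
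\[
\err=\sum_j|q_j-q_j^*|,\qquad\text{where }q_j^*=|X^*\cap Y_j|.
\]
The nearest compatible selections are exactly those obtained by deleting or adding $|q_j-q_j^*|$ elements in each set $X^*\cap Y_j$. When all guesses are correct, we will maintain
\begin{equation}\label{eq:inv}
\err\le\mu,\qquad\dist\le\nu.
\end{equation}

\begin{lemma}\label{lem:fix}
Suppose that we fix further elements, and that some nearest compatible selection $X$ disagrees with at most $\sigma$ of the new values. Then $\dist$ grows by at most $\sigma$ and $\err$ by at most $2\sigma$. Fixing all of $Y_j$ increases $\dist$ by at most $\cp_j$ and does not increase $\err$.
\end{lemma}
\begin{proof}
Split the difference between $X$ and a selection that remains compatible into disjoint swaps. Perform those that contain a disagreement. The result is compatible, is within distance $\sigma$ of $X$, and differs from $X^*$ in at most $\err+2\sigma$ free elements. For the last claim, any two $q_j$-subsets of $Y_j$ are within $\cp_j$ swaps, and a fully fixed block contributes nothing to $\err$.
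\end{proof}

Write $\tn x$ for the distance from $x$ to the nearest integer. Let $\Theta=\prod_i\bigl((\kappa\Delta_i)^{-1}\ZZ/\ZZ\bigr)$, so that $|\Theta|\le2^h$. The algorithm keeps a list $\theta_1,\dots,\theta_r\in\Theta$, initially empty. An element of $\Theta$ is \emph{spanned} if it is a combination of the $\theta_i$ with coefficients in $\{-1,0,1\}$.

A pair $f,f'$ is \emph{$\theta$-rough} if $\tn{\theta\cdot(a_f-a_{f'})}>\eta$. For each $\theta$, choose a maximal matching of $\theta$-rough pairs. Call $\theta$ \emph{liftable} if it is not spanned and there is a set $J$ of blocks such that $\sum_{j\in J}\cp_j\le2\mu$ and at most $\kappa$ matched pairs lie outside $J$. A knapsack dynamic program tests this in polynomial time.

\xhdr{The lift step}
Given a liftable $\theta$, fix all blocks of $J$ and all matched elements outside $J$. No $\theta$-rough pair remains. Let $o_j$ be the vector of a free element of block $j$, or $0$ if there is none. Give every $f\in E_j$ a new coordinate $u(f)\in(-\frac12,\frac12]$ with $u(f)\equiv\theta\cdot(a_f-o_j)\pmod1$. Free elements then satisfy $|u(f)|\le\eta$.

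Append $\theta$ to the list. The sum $\sum_{f\in X^*}u(f)$ is congruent to $\theta\cdot(b-\sum_jn_jo_j)$ modulo $1$. Guess its value modulo $M$, for which there are $M$ options.

\medskip
The subset sums of $\theta_1,\dots,\theta_r$ are distinct, so $r\le h$ and $m+r\le2h$. By Lemma~\ref{lem:fix}, a lift increases $\err$ by at most $4\kappa$ and $\dist$ by at most $2\mu+2\kappa$.

Let $\hat a_f=(a_f,u_1(f),\dots,u_r(f))$, and define the lattices
\[
\Lambda=\{(z,v)\in\ZZ^m\times\RR^r: v_i\equiv\theta_i\cdot z\ (\mathrm{mod}\ 1)\text{ for all }i\},\qquad\Lambda_0=\{0\}\times\ZZ^r.
\]
Let $\|(z,v)\|$ be the largest of the numbers $|z_i|/\Delta_i$ and $|v_i|$. For $f,f'$ in one block, $\hat a_f-\hat a_{f'}$ lies in $\Lambda$ and has norm at most $1$. By~\eqref{eq:h}, for $R\ge1$,
\begin{equation}\label{eq:count}
|\{z\in\Lambda:\|z\|\le R\}|\le(3R)^{2h}2^h.
\end{equation}
Put $g=\hat a(X^*)$. The guesses provide a known vector $g_0$ with $g-g_0\in M\Lambda_0$.

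Let $B$ be the convex hull of $0$ and all \emph{pair differences} $\hat a_f-\hat a_{f'}$. It is symmetric about $0$. Let $V$ be its linear span, and put $|\lambda|=\max_{z\in B}\lambda\cdot z$. This is a norm on $V$. When coordinates are added, we extend old functionals $\lambda$ by zeros, so $|\lambda|$ never increases over time.

Besides the lifts, the algorithm has three kinds of steps. The next lemma bounds the number of each.

\begin{lemma}\label{lem:ladder}
Let $R\ge h$ satisfy $\log_hR<h/9$, and let $\omega>0$. Suppose that functionals $\lambda_1,\dots,\lambda_p$ and vectors $z_1,\dots,z_p\in\Lambda$ of norm at most $R$ arise in this order during a run. If $|\lambda_i\cdot z_i|\ge h^3\omega$ for all $i$ and $|\lambda_i\cdot z_l|\le\omega$ for $i<l$, then $p\le9h\log_hR$.
\end{lemma}
\begin{proof}
Extend each $z_i$ to the final lattice, with new coordinates in $[-\frac12,\frac12]$. The hypotheses still hold. Let $p'=\min(p,h^2)$, and consider the sums $\sum_{i\le p'}x_iz_i$ with $x_i\in\{0,\dots,h-1\}$. They are distinct: if two coefficient sequences first differ at $i$, the values of $\lambda_i$ differ by at least $h^3\omega-(p'-1)(h-1)\omega>0$. Their norms are at most $h^3R$, so~\eqref{eq:count} gives $h^{p'}\le(18h^6R^2)^h\le R^{9h}$. Thus $p'\le9h\log_hR<h^2$, and $p=p'$.
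\end{proof}

\subsection{Uniqueness excludes deep lattice points}

Let $x^*$ be the indicator vector of $X^*$. Let $P$ be the polytope of vectors $x$ on the free elements with $0\le x\le1$ and $x(Y_j)=q_j^*$ for all $j$. Define
\[
Q=\Bigl\{\sum_{f\text{ free}}(x_f-x_f^*)\hat a_f:x\in P\Bigr\},\qquad s^*(\lambda)=\max_{z\in Q}\lambda\cdot z.
\]
Thus $Q$ consists of the fractional changes to $X^*$ that use only free elements. We have $0\in Q\subseteq V$. Fixing elements can only decrease $s^*(\lambda)$.

\begin{lemma}\label{lem:deep}
Suppose that no $\theta$ is liftable, $\err\le\mu$, and $\sum_j\cp_j>2\mu$. Then no $w\in\Lambda_0$ satisfies $w+\kappa B\subseteq Q$.
\end{lemma}
\begin{proof}
Given such a $w$, we construct a second solution. In this proof, a swap is a swap of $X^*$ whose two elements are free.

\emph{The reserve.} Build $h^9$ layers of swaps, one layer at a time. Keep adding to the current layer any swap that is disjoint from all swaps chosen so far and whose difference is not a $\{-1,0,1\}$-combination of the differences in that layer. The subset sums of the differences in a layer are distinct. A layer therefore has at most $h$ swaps, because $h+1$ of them would give $2^{h+1}$ sums in a box with $\prod_i(2(h+1)\Delta_i+1)\le2^h$ integer points.

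Let $W$ be the set of elements in these \emph{reserve swaps}. Then $|W|+2\le2h^{10}+2\le\kappa$. The difference of any swap that avoids $W$ is a $\{-1,0,1\}$-combination of the differences in each single layer.

Let $J$ be the set of blocks that have no swap avoiding $W$. For $j\in J$, the set $Y_j\setminus W$ is contained in $X^*$ or disjoint from it. Hence $\cp_j\le|W\cap Y_j|+|q_j-q_j^*|$, and $\sum_{j\in J}\cp_j\le2\mu$. In particular some block lies outside $J$, so some swap $(f_0,f_0')$ avoids $W$.

Let $\theta$ be unspanned. We claim that some swap avoiding $W$ has a difference $\delta$ with $\tn{\theta\cdot\delta}>\eta/2$. Suppose not. For $j\notin J$, two elements of $Y_j\setminus W$ either form a swap or both form swaps with a third element of $Y_j\setminus W$. So they are not $\theta$-rough. Every rough pair outside $J$ therefore meets $W$, and at most $|W|\le\kappa$ matched pairs lie outside $J$. This makes $\theta$ liftable, which proves the claim.

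By the claim, every layer contains a difference $\delta$ with $\tn{\theta\cdot\delta}>\eta/(2h)=h^{-4}/2$. Since $|\cos\pi x|\le\exp(-4\tn x^2)$, every unspanned $\theta$ satisfies
\begin{equation}\label{eq:minor}
\prod_{\text{reserve swaps}}|\cos(\pi\theta\cdot\delta)|\le\exp(-h^9h^{-8})=\exp(-h).
\end{equation}

\emph{Rounding.} Let $P'\subseteq P$ be defined by $x=\frac12$ on $W$, $x_{f_0}=0$ and $x_{f_0'}=1$. It is nonempty because the swaps involved are disjoint. Let $Q'\subseteq Q$ be its image. Every point of $P$ is within $\ell_1$-distance $2(|W|+2)$ of $P'$: set the prescribed coordinates, then restore each block sum using the other coordinates. Therefore $w+\kappa B\subseteq Q\subseteq Q'+\kappa B$. Comparing support functions gives $w\in Q'$.

Take a vertex of the part of $P'$ that maps to $w$, and round its coordinates outside $W$. These coordinates have integer block sums, and there are $m+r\le2h$ further equations. So rounding changes the image by some $\zeta\in2hB$.

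Define a random selection $X$ as follows. On fixed elements it agrees with $X^*$. On free elements outside $W$ it agrees with the rounded vector. From each reserve swap it takes one of the two elements, uniformly and independently. Then $X\ne X^*$ because $f_0\notin X$. Writing $\hat\delta$ for the lifted difference of a swap, we have
\begin{equation}\label{eq:random}
\hat a(X)-g=w+\zeta+\tfrac12\sum_{\text{reserve swaps}}\pm\hat\delta\ \in\ \Lambda,
\end{equation}
with independent uniform signs.

\emph{Counting.} The probability that $a(X)-b\in\prod_i\kappa\Delta_i\ZZ$ equals
\[
\frac1{|\Theta|}\sum_{\theta\in\Theta}\mathbb E\exp\bigl(2\pi\mathrm i\,\theta\cdot(a(X)-b)\bigr).
\]
The term for $\theta=0$ is $1$. By~\eqref{eq:minor}, the unspanned terms have total absolute value at most $2^h\exp(-h)<1$.

For a spanned $\theta=\sum_i\xi_i\theta_i$, put $\varphi(z,v)=\sum_i\xi_iv_i$. Then $\varphi(z,v)\equiv\theta\cdot z\pmod1$ on $\Lambda$. Also $\varphi(w)\in\ZZ$, and $\varphi$ has absolute value at most $2h\eta$ on $B$. By~\eqref{eq:random}, the term for $\theta$ equals
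\[
\exp(2\pi\mathrm i\,\varphi(\zeta))\prod_{\text{reserve swaps}}\cos(\pi\varphi(\hat\delta)).
\]
The cosines are positive and $|\varphi(\zeta)|\le4h^2\eta\le1/4$, so this term has nonnegative real part.

The probability is thus positive. For $i\le m$, coordinate $i$ of~\eqref{eq:random} has absolute value at most $(2h+h^{10}/2)\Delta_i<\kappa\Delta_i$. So some outcome has $a(X)=b$, contradicting uniqueness.
\end{proof}

\subsection{Cutting along a direction}

Let $Z$ be the convex hull of the points $\hat a(X)$ for compatible $X$. Define the slack $\slack(\lambda,X)=\max_{z\in Z}\lambda\cdot z-\lambda\cdot\hat a(X)$. Call $\lambda\cdot\hat a_f$ the \emph{$\lambda$-value} of $f$.

The contribution of block $j$ to $\slack(\lambda,X)$ is the sum of the $q_j$ largest values on $Y_j$ minus the sum of the values on $X\cap Y_j$. Its contribution to $s^*(\lambda)$ is the same expression with $q_j^*$ and $X^*$. Values on $Y_j$ differ by at most $|\lambda|$. So every nearest compatible selection $X$ satisfies
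\begin{equation}\label{eq:slack}
\bigl|\slack(\lambda,X)-s^*(\lambda)\bigr|\le\err\cdot|\lambda|.
\end{equation}

To \emph{cut along $\lambda'$ at width $\gamma$}, find the $q_j$-th largest $\lambda'$-value on each nonempty $Y_j$. Fix in the elements that are more than $\gamma$ above it, and fix out those that are more than $\gamma$ below it. Taking the $q_j$ largest values remains compatible. Afterwards $|\lambda'|\le2\gamma$.

\begin{lemma}\label{lem:cut}
Let $|\lambda-\lambda'|\le\gamma/2$ and $\sigma=2s^*(\lambda)/\gamma$. Cutting along $\lambda'$ at width $\gamma$ increases $\dist$ by at most $\sigma$ and $\err$ by at most $2\sigma$.
\end{lemma}
\begin{proof}
Obtain a nearest compatible selection $X$ by deleting from each $X^*\cap Y_j$ the elements of least $\lambda$-value, or by adding those of greatest value. We claim that $\slack(\lambda,X)\le s^*(\lambda)$. Let $v_1\ge v_2\ge\cdots$ be the values on $Y_j$, and let $v_1^*\ge v_2^*\ge\cdots$ be those on $X^*\cap Y_j$. Then $v_i\ge v_i^*$. If $q_j\le q_j^*$, the claim for this block reads $\sum_{i\le q_j}(v_i-v_i^*)\le\sum_{i\le q_j^*}(v_i-v_i^*)$, which holds. The other case follows by taking complements and negating $\lambda$.

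The contribution of block $j$ to $\slack(\lambda,X)$ can also be written as
\[
\sum_{f\in Y_j\setminus X}(\lambda\cdot\hat a_f-v_{q_j})_++\sum_{f\in Y_j\cap X}(v_{q_j}-\lambda\cdot\hat a_f)_+.
\]
On $Y_j$, the values of $\lambda'-\lambda$ lie in an interval of length $\gamma/2$. The difference between the two $q_j$-th largest values lies in the same interval. So each element that the cut fixes against $X$ contributes more than $\gamma/2$. There are at most $\sigma$ such elements, and Lemma~\ref{lem:fix} applies.
\end{proof}

\subsection{A computable set of candidate directions}

Lemma~\ref{lem:deep} yields a direction in which $s^*$ is small, but the algorithm does not know $Q$. We now compute a convex set that contains such a direction.

For the analysis, let $X$ be a nearest compatible selection, with ties broken by a fixed rule. Put $y=\hat a(X)$ and $e=g-y$. By~\eqref{eq:inv}, $e\in\Lambda$ and $\|e\|\le\nu$.

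The algorithm stores \emph{records} $(\lambda,c)$. When a record is created, it satisfies $|\lambda|\le1$ and $|\lambda\cdot e-c|\le\nu$. At any later time, the old and the current selection $X$ are both compatible with the old state, and their distance is at most $2\nu$. The value $\lambda\cdot g$ does not change. So $\lambda\cdot e$ has moved by at most $2\nu$, and $e$ always belongs to the computable set
\[
\mathcal E=\{e'\in\Lambda:\|e'\|\le\nu\text{ and }|\lambda\cdot e'-c|\le3\nu\text{ for all records }(\lambda,c)\}.
\]

\xhdr{The record step}
Suppose that $\mathcal E-\mathcal E\not\subseteq\tau B$. By separation and scaling, find $\lambda$ with $|\lambda|\le1$ whose maximum and minimum on $\mathcal E$ differ by exactly $\tau$. Guess a number $c$ within $\nu$ of $\lambda\cdot e$, among at most $\tau/\nu+1\le h^4$ equally spaced options. Store $(\lambda,c)$.

\xhdr{The centering step}
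Suppose that $\mathcal E-\mathcal E\subseteq\tau B$. Choose $e'\in\mathcal E$, and put
\[
Z^+=Z+\tau B,\qquad\mathcal Y=(g_0-e'+M\Lambda_0)\cap Z^+.
\]
The unknown point $y_0=g-e'$ satisfies $y_0-y=e-e'\in\tau B$, so $y_0\in\mathcal Y$.

Linear optimization over $\mathcal Y$ is a mixed-integer program of polynomial size with $r\le h$ integer variables. We use it to find at most $h+1$ points $p_i\in\mathcal Y$ such that every point of $\mathcal Y$ is an affine combination of them with coefficients in $[-2,2]$. This is the barycentric spanner construction~\cite{AK}. Find an affine basis of $\mathcal Y$, and exchange one of its points as long as this more than doubles the volume of the simplex. Polynomially many optimizations suffice.

Let $\bar y\in Z^+$ be the average of a list of exactly $h+1$ of the points $p_i$, in which each occurs at least once. Then $\bar y-y_0\in h^{12}\Lambda_0$. Define
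\[
s(\lambda,p)=\max_{z\in Z^+}\lambda\cdot z-\lambda\cdot p,\qquad K=\{\lambda\in V:|\lambda|\le1,\ s(\lambda,\bar y)\le4\tau\}.
\]
The polytope $K$ is known to the algorithm. By linear programming duality it has an extended formulation of polynomial size.

\begin{lemma}\label{lem:body}
Assume~\eqref{eq:inv}, the hypotheses of Lemma~\ref{lem:deep}, and that all guesses were correct.
\begin{enumerate}
\item[(a)] Every $\lambda\in K$ satisfies $s^*(\lambda)\le9h^6\mu$.
\item[(b)] Some $\lambda^*\in K$ satisfies $|\lambda^*|=1$ and $s^*(\lambda^*)\le\mu/h^6$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $s(\lambda,y_0)=\slack(\lambda,X)+\tau|\lambda|-\lambda\cdot(y_0-y)$. For $|\lambda|\le1$, this and~\eqref{eq:slack} give
\begin{equation}\label{eq:compare}
s^*(\lambda)-\mu\le s(\lambda,y_0)\le s^*(\lambda)+3\tau.
\end{equation}

(a) The function $s(\lambda,\cdot)$ is affine and nonnegative on $Z^+$. Hence
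\[
s(\lambda,y_0)\le2\sum_is(\lambda,p_i)\le2(h+1)s(\lambda,\bar y)\le8(h+1)\tau.
\]
Now apply the left inequality of~\eqref{eq:compare}.

(b) Let $w=(\bar y-y_0)/h^{12}$, which lies in $\Lambda_0\cap V$. By Lemma~\ref{lem:deep}, some point of $w+\kappa B$ lies outside $Q$. Separating it from $Q$ within $V$ gives $\lambda^*\in V$ with $|\lambda^*|=1$ and $s^*(\lambda^*)<\lambda^*\cdot w+\kappa$. Multiply by $h^{12}$, and use $h^{12}\kappa\le\tau$ and~\eqref{eq:compare}:
\[
h^{12}s^*(\lambda^*)<s(\lambda^*,y_0)-s(\lambda^*,\bar y)+\tau\le s^*(\lambda^*)+4\tau-s(\lambda^*,\bar y).
\]
Both $s^*(\lambda^*)$ and $s(\lambda^*,\bar y)$ are nonnegative. So $s(\lambda^*,\bar y)\le4\tau$ and $s^*(\lambda^*)\le4\tau/(h^{12}-1)\le\mu/h^6$.
\end{proof}

\subsection{One guessed cut or a batch of cuts}

Distances between functionals are measured in the norm $|\cdot|$. We first compute a set $\mathcal N\subseteq K$ such that every point of $K$ is within $\varepsilon/4$ of $\mathcal N$. By the exchange procedure above, choose pair differences that form a basis of $V$ in which every pair difference has coefficients in $[-2,2]$. Represent $\lambda$ by the vector $\lambda^\circ$ of its values on this basis. Then $\|\lambda^\circ\|_\infty\le|\lambda|\le4h\|\lambda^\circ\|_\infty$. Divide $[-1,1]^{\dim V}$ into $h^{O(h)}$ cubes of side $\varepsilon/(16h)$. By linear programming, pick a point of $K$ in each cube that meets $K$.

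Now greedily choose $\lambda_1,\lambda_2,\ldots\in\mathcal N$, each at distance more than $\varepsilon/4$ from the span of its predecessors. Stop after $D$ choices, or when no choice is possible.

\xhdr{The single step}
Suppose that fewer than $D$ functionals were chosen. Take a maximal subset $\mathcal N'\subseteq\mathcal N$ with pairwise distances above $3\varepsilon/4$. Every point of $K$ is within $\varepsilon$ of $\mathcal N'$. Move each point of $\mathcal N'$ to a nearest point of the span of the $\lambda_i$. The resulting points have norm at most $2$ and are more than $\varepsilon/4$ apart. Comparing volumes gives $|\mathcal N'|\le(1+16/\varepsilon)^D=h^{O(D)}$.

Among the points of $\mathcal N'$ with norm at least $1-\varepsilon$, guess a point $\lambda'$ with $|\lambda'-\lambda^*|\le\varepsilon$. Cut along $\lambda'$ at width $2\varepsilon$.

\xhdr{The batch step}
Suppose that $D$ functionals were chosen. Cut along each of them in turn at width $h^{-9}/2$. Then multiply $\mu$ by $h^{18}$.

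\medskip\noindent\textbf{Algorithm 2.} Repeat the following.
\begin{enumerate}
\item Perform lift steps while some $\theta$ is liftable.
\item If $\sum_j\cp_j\le2\mu$, take any compatible selection, search for a solution within distance $\nu+2\mu$ of it, and stop.
\item Perform record steps until $\mathcal E-\mathcal E\subseteq\tau B$.
\item Perform the centering step, followed by a single step or a batch step.
\end{enumerate}
A branch is abandoned if $\mathcal E$, $\mathcal Y$ or a list of options is empty.

\begin{lemma}\label{lem:steps}
Every branch has at most $9h$ single steps, at most $81\sqrt h$ batch steps, and $O(h^{3/2})$ record steps. In particular, $\mu\le h^{O(\sqrt h)}$ throughout.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:ladder} three times.

\emph{Single steps.} Before the cut, some pair difference $z$ has $\lambda'\cdot z\ge1-\varepsilon$. All later pair differences $z'$ have $|\lambda'\cdot z'|\le4\varepsilon$. Take $\omega=4\varepsilon$ and $R=h$.

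\emph{Batch steps.} Consider the state just before a batch. By duality of norms, for each $i\le D$ there is $\delta_i\in B$ with $\lambda_i\cdot\delta_i>\varepsilon/4$ and $\lambda_l\cdot\delta_i=0$ for $l<i$. Write $\delta_i$ as a convex combination of at most $2h+1$ pair differences. Multiply the coefficients by $h^9$ and round them down. This gives $z_i\in\Lambda\cap h^9B$ with $z_i-h^9\delta_i\in3hB$. Consequently
\[
\lambda_i\cdot z_i\ge h^5/4-3h\ge3h^4,\qquad|\lambda_l\cdot z_i|\le3h\quad(l<i).
\]
A functional $\lambda$ from an earlier batch has $|\lambda|\le h^{-9}$, so $|\lambda\cdot z_i|\le1$. With $\omega=3h$ and $R=h^9$, all batches together contain at most $81h$ functionals. There are thus at most $81h/D\le81\sqrt h$ batches, which gives the bound on $\mu$.

\emph{Record steps.} Consider any finite initial part of a branch, and let $\bar\mu,\bar\nu,\bar\tau$ be the final parameter values. For the $i$-th record, take $z\in\mathcal E-\mathcal E$ with $\lambda_i\cdot z=\tau$ at the time of its creation. Put $z_i=(\bar\mu/\mu)z$. The factor is an integer, so $z_i\in\Lambda$. We have $\|z_i\|\le2\bar\nu$ and $\lambda_i\cdot z_i=\bar\tau\ge6h^3\bar\nu$. By the definition of $\mathcal E$, every earlier record has $|\lambda_l\cdot z_i|\le6\bar\nu$.

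Take $\omega=6\bar\nu$ and $R=2\bar\nu$. Then $\log_hR=O(\sqrt h)$, which is less than $h/9$ for large $h$. So there are $O(h^{3/2})$ records.
\end{proof}

\xhdr{Correctness}
Follow the branch on which all guesses are correct. We verify~\eqref{eq:inv} by induction. We also show that $\err$ and $\dist$ are at most $\mu/2$ just after each batch, as they are at the start.

By Lemmas~\ref{lem:cut} and~\ref{lem:body}(b), a single step increases $\dist$ by at most $\mu/h^2$ and $\err$ by at most $2\mu/h^2$. There are at most $h$ lifts and $9h$ single steps. So until the next batch,
\[
\err\le\frac\mu2+4h\kappa+\frac{18\mu}h\le\mu,\qquad\dist\le\frac\mu2+h(2\mu+2\kappa)+\frac{9\mu}h\le\nu.
\]
At the start of a batch, $s^*(\lambda_i)\le9h^6\mu$ for every $i$ by Lemma~\ref{lem:body}(a). This stays true during the batch, since fixing elements cannot increase $s^*$. Lemma~\ref{lem:cut} therefore applies to each cut with $\sigma\le36h^{15}\mu$. After the $D\le h$ cuts, both $\err$ and $\dist$ are at most $(3h+72h^{16})\mu\le h^{18}\mu/2$. This completes the induction.

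The correct branch is never abandoned, so by Lemma~\ref{lem:steps} it stops in Step~2. At that point any two compatible selections are within distance $\sum_j\cp_j\le2\mu$. Hence $X^*$ is within distance $\nu+2\mu$ of the chosen one, and the search finds it.

\xhdr{Time complexity}
Every branch has polynomial length. The number of branches is at most
\[
M^h\cdot(h^4)^{O(h^{3/2})}\cdot\bigl(h^{O(D)}\bigr)^{9h}=2^{O(h^{3/2}\log h)}.
\]
By~\eqref{eq:count}, we can enumerate $\mathcal E-\mathcal E$ in time $\nu^{O(h)}=2^{O(h^{3/2}\log h)}$. Scanning $\Theta$, centering and computing $\mathcal N$ take time $h^{O(h)}N^{O(1)}$.

The final search is a dynamic program over the elements, block by block. Its state is the net change in the cardinality of the current block, together with the change in the sum so far. Coordinate $i$ of that change is at most $2(\nu+2\mu)\Delta_i$ in absolute value. So the search takes time $\nu^{O(h)}N^{O(1)}$.

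Finally, the lifted vectors have a common denominator of at most $2^h$. Each functional comes from a linear program whose data are lifted vectors, bounded points with that denominator, and the parameters above. Earlier functionals are not among these data. All numbers therefore have bit length polynomial in $h$ and $N$. This proves Proposition~\ref{prop:unique}, and with it Theorem~\ref{thm:selection}.\hfill$\square$

\end{document}
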